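# The Optimal Noise in Noise-Contrastive Learning When the Data Distribution Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-Contrastive Estimation (NCE) fits a model by classifying data against noise. Chehab, Gramfort and Hyvärinen found the noise with the smallest asymptotic error in the limit of many noise samples, but their formula requires the true parameter. We remove this requirement and find the best noise when the parameter is only known to lie in a compact set. In the all-noise limit it is a root mean square under a least favourable prior, which reduces to their formula when the set is a point. For unnormalized models, we characterize the unique minimax noise at every noise-data ratio. For product models, we determine the exact exponential growth of the minimax error with the dimension, and show that NCE becomes efficient at a threshold given by the Shannon capacity of the model. For a Gaussian mean in a ball, we obtain the sharp constant, an explicit optimal noise, and the optimal noise proportion, which exceeds 50%.

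## 1 Introduction

Many statistical models are easy to write down and hard to normalize. NCE (Gutmann and Hyvärinen, 2012) estimates them by logistic regression between the data and an artificial noise sample. Its accuracy depends strongly on the distribution and the size of that sample.

Chehab et al. (2022) showed that copying the data distribution is not the best choice. By their main theorem, when noise samples are plentiful, the mean-squared error (MSE) is minimized by the noise density

$$q(x)\ \propto\ p_{\theta^*}(x)\,\|F_{\theta^*}^{-1}g_{\theta^*}(x)\|, \tag{1}$$

where $g$ is the score and $F$ is the Fisher information. As they point out, every factor in (1) depends on the parameter $\theta^*$ being estimated. What noise should be used by someone who only knows that $\theta^*$ lies in a set $K$?

We answer this question in the minimax sense, over all noise densities. We prove the following claims.

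1. Inserting a guess into (1) can be infinitely worse than optimal. The right formula is a root mean square of (1) over a least favourable prior.
2. For unnormalized models, the minimax noise is unique at every noise-data ratio and solves a pointwise equation.
3. In product models, no noise fixed in advance avoids a cost exponential in the dimension. The exact exponent is attained by an explicit mixture, and noise with independent coordinates can fail to attain it.
4. For a high-dimensional Gaussian mean, a thin shell is an asymptotically optimal noise, and more than half of the samples should be noise.

Section 2 gives the framework and earlier work. Section 3 states the results, Section 4 discusses their scope, and Section 5 concludes. Proofs are in the Supplementary Material.

**Notation.** The model is $(p_\theta)$ with $\theta\in\mathbb R^d$. Its score is $g_\theta=\nabla_\theta\log p_\theta$, and $F_\theta=\mathbb E_\theta[g_\theta g_\theta^\top]$. Densities and unmarked integrals refer to a fixed $\sigma$-finite measure. We draw $T_d$ data points and $\nu T_d$ independent points from the noise density $q$, for a budget $T=(1+\nu)T_d$. We write $\|y\|_W^2=y^\top Wy$, and drop the index $\theta$ when it is clear.

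## 2 Background

### 2.1 Definition of NCE

NCE minimizes the logistic loss of a classifier with logit $\log p_\theta-\log(\nu q)$. In the *normalized* setting, which is that of Chehab et al. (2022), only $\theta$ is fitted. In the *unnormalized* setting, a free intercept replaces the log-normalizer. In both settings we measure the error on $\theta$ alone.

### 2.2 Asymptotic analysis

When the true parameter is $\theta$, put

$$w=\frac{\nu q}{p_\theta+\nu q},\quad a=\mathbb E_\theta[w],\quad m=\mathbb E_\theta[wg],\quad I=\mathbb E_\theta[wgg^\top],\quad C=I-\frac{mm^\top}{a}.$$

Under the regularity conditions of Gutmann and Hyvärinen (2012, Theorem 3), $\sqrt{T_d}(\hat\theta-\theta)$ is asymptotically normal. Its covariance in the two settings is

$$\Sigma^{N}=I^{-1}-(1+\nu^{-1})\,I^{-1}mm^\top I^{-1},\qquad \Sigma^{U}=C^{-1}. \tag{2}$$

The second expression is the $\theta$-block of the first one applied to the score $(g,1)$. As in earlier work, we take (2) as the definition of the error, so that $\mathrm{MSE}=\frac{1+\nu}{T}\operatorname{tr}\Sigma$. The error is infinite if the matrix to be inverted is singular. A statement about $\Sigma$ covers both settings unless we say otherwise.

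We consider the excess over the Cramér–Rao bound, and the minimax total error:

$$\Delta_\theta(q,\nu)=\operatorname{tr}\big[W_\theta(\Sigma_\theta-F_\theta^{-1})\big],\qquad M_d(\nu)=\inf_q\sup_{\theta\in K}\operatorname{tr}\Sigma_\theta .$$

The weight $W=\mathrm{Id}$ gives the MSE, and $W=F/2$ gives the Kullback–Leibler error. Our standing assumption is the following.

**(A)** The set $K$ is compact. On $K$, the functions $p_\theta(x)>0$, $g_\theta(x)$ and $W_\theta\succ0$ are continuous in $\theta$, with $\mathbb E_\theta g_\theta=0$ and $F_\theta\succ0$. The envelope $\bar p=\sup_{\theta\in K}p_\theta(1+\|g_\theta\|^2)$ is integrable.

We allow $q$ to vanish on part of the space. This changes no infimum, since mixing in a small amount of a positive density perturbs $a,m,I$ by a uniformly small amount.

### 2.3 Previous work

Pihlaja et al. (2010) derived (1) for an importance-sampling estimator. Chehab et al. (2022) derived it for NCE, and Chehab et al. (2023) extended it to unnormalized models. These works design the noise for a known $\theta^*$. Uehara et al. (2018) optimize the loss for a given noise. Lee et al. (2022) prove an exponential lower bound for one particular noise, the moment-matched Gaussian.

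In importance sampling, root-mean-square proposals are known to minimize a sum of variances over several targets (see Llorente and Martino, 2025, Section 4.2). Cérou et al. (2022) study worst-case proposals under an entropy criterion. Least favourable priors go back to Wald (1950), and Theorem 2 is an equivalence theorem in the tradition of Kiefer and Wolfowitz (1960).

Our high-dimensional results borrow from information theory. For finite alphabets and positive rates, Oufkir et al. (2024) found the exponent of $\max_q\min_\theta\int\min(p_\theta,\nu q)$ in their study of channel simulation; see also Li et al. (2024). It is the function $E(r)$ below. We prove that this function also governs the inverse matrices (2), on general sample spaces, and we give one noise that attains it at all rates. Rényi centres are due to Sibson (1969), and averaging them over their order is an idea of Augustin (see Nakiboğlu, 2019). The radius and angle coordinates used for Theorem 4 follow Shannon (1959) and Polyanskiy (2013).

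## 3 Optimizing noise without the true parameter

### 3.1 Optimization at a guessed parameter

Take $p_\theta=\mathcal N(\theta,1)$ and $W=1$, and let $\varphi$ be the standard normal density. For a fixed, almost everywhere positive $q$, the expansion in Supplement B gives

$$\lim_{\nu\to\infty}\nu\Delta_\theta(q,\nu)=\int\frac{\varphi(x-\theta)^2(x-\theta)^2}{q(x)}\,dx .$$

Suppose we guess that $\theta=0$. The naive noise $q=\varphi$ gives $(1+\theta^2)e^{\theta^2}$. Formula (1) prescribes $q\propto|x|\varphi(x)$, which gives $2/\pi$ at $\theta=0$ and $+\infty$ at every other $\theta$. So an arbitrarily small error in the guess destroys the optimality of (1), in the very limit for which it was derived.

### 3.2 Theory

We begin with the all-noise limit. For a probability measure $\Gamma$ on $K$, define

$$H_\Gamma(x)=\Big(\int p_\theta(x)^2\,\|F_\theta^{-1}g_\theta(x)\|_{W_\theta}^2\,\Gamma(d\theta)\Big)^{1/2}.$$

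**Theorem 1.** *Assume (A). In the normalized setting, assume also that the law of $g_\theta$ under $p_\theta$ has no atoms, for each $\theta\in K$. Then $Z=\max_\Gamma\int H_\Gamma$ is attained, and all maximizers give the same density*

$$q^{\rm opt}=H_\Gamma/Z .$$

*As $\nu\to\infty$, we have $\nu\sup_{\theta}\Delta_\theta(q^{\rm opt},\nu)\to Z^2$, while every family of noise densities $(q_\nu)$ satisfies*

$$\nu\sup_{\theta\in K}\Delta_\theta(q_\nu,\nu)\ \ge\ Z^2\big(1+\|q_\nu-q^{\rm opt}\|_{L^1}^2\big)-o(1). \tag{3}$$

Taking $K=\{\theta^*\}$ recovers the all-noise case of both theorems of Chehab et al. (2022). The competitors in (3) may depend on $\nu$, so near-minimizers at finite $\nu$ must converge to $q^{\rm opt}$.

In the example above with $K=\{-\theta_0,\theta_0\}$, symmetry and concavity show that the uniform prior is a maximizer. Hence

$$q^{\rm opt}(x)\propto\sqrt{(x-\theta_0)^2\varphi(x-\theta_0)^2+(x+\theta_0)^2\varphi(x+\theta_0)^2},$$

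which has no zero when $\theta_0\neq0$.

The assumption on atoms cannot simply be dropped. For the normalized Bernoulli$(\theta)$ model with all noise at $x=1$, (2) gives $\Sigma^N=\theta(1-\theta)=F^{-1}$ for every $\nu$.

The next result involves no limit in $\nu$.

**Theorem 2.** *Assume (A), and fix $\nu\in(0,\infty)$ in the unnormalized setting. A unique density minimizes $\sup_\theta\Delta_\theta(q,\nu)$. A density $q$ with finite worst-case error is that minimizer if and only if there are $\lambda>0$ and a probability $\Gamma$, carried by the maximizers of $\theta\mapsto\Delta_\theta(q,\nu)$, such that almost everywhere*

$$\int\Big(\frac{p_\theta(x)}{p_\theta(x)+\nu q(x)}\Big)^2\,\Big\|C_\theta^{-1}\Big(g_\theta(x)-\frac{m_\theta}{a_\theta}\Big)\Big\|_{W_\theta}^2\,\Gamma(d\theta)\ \le\ \lambda, \tag{4}$$

*with equality where $q(x)>0$. The same holds with $\operatorname{tr}(W_\theta\Sigma_\theta)$ in place of $\Delta_\theta$.*

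Given $\Gamma,\lambda,a,m,C$, condition (4) determines $q(x)$ through one monotone scalar equation. If that equation has no positive root, then $q(x)=0$.

### 3.3 High-dimensional models

We now ask what ignorance of $\theta^*$ costs. Let $p_\theta(x)=\prod_{i\le d}f_{\theta_i}(x_i)$ and $K=\Lambda^d$, where $\Lambda$ is a compact interval of positive length. Take $W=\mathrm{Id}$, and assume the following.

**(B)** The density $f_t>0$ is $C^1$ in $t$, and its score $g_t$ has mean zero and positive variance. With $f_+=\max_tf_t$ and $S=\max_t|g_t|$, we have $\int f_+e^{\eta S}<\infty$ for some $\eta>0$.

This covers the Gaussian mean, variance and correlation models of Chehab et al. (2022), on compact parameter intervals.

Let $D_\alpha(f\|q)=\frac1{\alpha-1}\log\int f^\alpha q^{1-\alpha}$, and let $D_1$ be the Kullback–Leibler divergence. Define

$$R_\alpha=\inf_q\sup_{t\in\Lambda}D_\alpha(f_t\|q),\qquad E(r)=\sup_{0<\alpha<1}(1-\alpha)(R_\alpha-r).$$

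The radius $R_1$ is the Shannon capacity of the channel $t\mapsto f_t$. For $\alpha<1$, the infimum is attained at a density $q_\alpha$ called the Rényi centre. Enumerate the rationals in $(0,1)$ as $\alpha_1,\alpha_2,\dots$ and set

$$q^{\rm mix}=\sum_{j\ge1}2^{-j}\,q_{\alpha_j}^{\otimes d}.$$

**Theorem 3.** *Assume (B), and let $d^{-1}\log\nu_d\to r\in\mathbb R$.*

1. *We have $d^{-1}\log M_d(\nu_d)\to E(r)$, and $q^{\rm mix}$ attains this exponent.*
2. *If $r<R_1$, then $E(r)>0$. If $r>R_1$, then $\sup_\theta\Delta_\theta(q^{\rm mix},\nu_d)\to0$ exponentially fast.*
3. *The exponent does not improve if the noise is selected, with knowledge of $\theta$, from a fixed list of $e^{o(d)}$ densities.*
4. *If $\nu$ is optimized too, the minimax MSE at budget $T$ is $e^{dE(0)+o(d)}/T$, and $E(0)>0$.*

By comparison, the oracle choice $q=p_{\theta^*}$ with $\nu=1$ has MSE $O(d/T)$.

The coordinates of $q^{\rm mix}$ are in general dependent, although those of the data are independent. This can be necessary.

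**Proposition 1.** *Let $f_t$ be Bernoulli$(t)$, $\Lambda=[\tau,\frac12]$ and $\nu=1$, with $\tau>0$ small enough. Then $E(0)\le0.098$, whereas every noise with independent coordinates has $\sup_\theta\operatorname{tr}\Sigma_\theta\ge e^{0.1d}$ for large $d$.*

### 3.4 Optimizing noise proportion

Exponents are too coarse to identify the best noise proportion. For the Gaussian mean we can compute the error up to a factor $1+o(1)$. Given $b>0$, define

$$v>1\ \text{ by }\ v+\log v=1+b,\qquad \omega=v-1+v\log v,\qquad \alpha=\frac{v-1}{\omega}\in(0,\tfrac12).$$

**Theorem 4.** *Let $p_\theta=\mathcal N(\theta,\mathrm{Id})$ and $K=\{\|\theta\|^2\le bd\}$. For each fixed $\nu>0$, as $d\to\infty$,*

$$M_d(\nu)\sim\sqrt{\frac{2\omega}{\pi}}\;\frac{\sin\pi\alpha}{v}\Big(\frac{v+1}{2}\Big)^{\alpha/2}\,d^{3/2}\Big(\frac{vb}{\omega}\Big)^{d/2}\nu^{\alpha-1}. \tag{5}$$

*This is attained by the following rotation-invariant noise. With probability $1-1/d$, its radius is distributed as $|\mathcal N(\sqrt{vd},\frac{v}{v+1})|$. Otherwise its radius is uniform on $[0,2\sqrt{vd}]$.*

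*Moreover, if $\nu_d$ minimizes $(1+\nu)M_d(\nu)$ up to a factor $1+o(1)$, then*

$$\nu_d\ \longrightarrow\ \frac{v\log v}{v-1}\ >\ 1 .$$

The optimal noise proportion thus tends to $1-\alpha$. This is about 55% for $b=1$ and 71% for $b=10$, and it approaches 100% as $b\to\infty$. In their one-parameter experiments, Chehab et al. (2022) generally found optimal proportions below 50%. The uniform part of our noise is a defensive mixture in the sense of Hesterberg (1995); it protects parameters deep inside the ball.

## 4 Discussion

All our results concern the asymptotic covariance (2), so the sample size tends to infinity before $\nu$ or $d$ does. They apply to noise chosen before the data are seen, with $K$ expressing prior knowledge or an independent pilot study. Theorem 3 does not rule out noise learned from the data. It shows that some such adaptation is needed for NCE to have polynomial cost, and that tuning a few hyperparameters on a polynomial grid is not enough.

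Two problems remain open. The least favourable prior is characterized, but is not explicit in general. Also, Theorem 2 relies on convexity in $q$, which is not available for $\Sigma^N$, so we do not characterize the exact normalized optimum at finite $\nu$ and $d$. Theorems 1, 3 and 4 hold in both settings.

## 5 Conclusion

The optimal noise for NCE can be determined without knowing the true parameter. A least favourable prior takes the place of that parameter. In high-dimensional product models, the price of this uncertainty is set by the Rényi radii of the model. For the Gaussian mean, it also moves the best noise proportion above one half.

---

# Supplementary Material

## A Bounds on the Asymptotic Covariance

Write $\rho=\nu q$ and $s(p,\rho)=p\rho/(p+\rho)=pw$. The function $s$ is concave, homogeneous of degree one, and nondecreasing in each argument. For $0\le\alpha\le1$,

$$\tfrac12\min(p,\rho)\le s(p,\rho)\le p^\alpha\rho^{1-\alpha}.$$

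**Lemma 1.** *Suppose $I\succ0$. Put $u=wI^{-1}g$ and $c=\mathbb Eu=I^{-1}m$.*

*(i) We have $F^{-1}\preceq\operatorname{Var}(u)\preceq\Sigma^N\preceq I^{-1}\preceq\Sigma^U$. Moreover,*

$$\Sigma^N-F^{-1}=\operatorname{Var}(u-F^{-1}g)+\Big(\mathbb E[w(1-w)I^{-1}gg^\top I^{-1}]-\frac{cc^\top}\nu\Big), \tag{6}$$

*and both terms are positive semidefinite.*

*(ii) In the semidefinite order, $C=\min_\zeta\int s(p,\rho)(g-\zeta)(g-\zeta)^\top$, attained at $\zeta=m/a$.*

*(iii) For any orthogonal projection $\Pi$ of rank $k\ge2$, we have $\operatorname{tr}\Sigma^N\ge(k-1)^2/\mathbb E[w\|\Pi g\|^2]$.*

*Proof.* Since $\nu q(1-w)=pw$, the last term of (6) equals $\nu\operatorname{Var}_q((1-w)I^{-1}g)$. Adding $\operatorname{Var}(u)$ to it gives $\Sigma^N$. Since $\mathbb E[ug^\top]=\mathrm{Id}$, we have $\operatorname{Var}(u)=F^{-1}+\operatorname{Var}(u-F^{-1}g)$. Together with (2), this proves (i). Part (ii) follows by completing the square.

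For (iii), choose orthonormal vectors $e_1,\dots,e_{k-1}$ in the range of $\Pi$ and orthogonal to $c$. Then $e_i^\top\Sigma^Ne_i=e_i^\top I^{-1}e_i\ge1/(e_i^\top Ie_i)$. Sum over $i$, and use $\Sigma^N\succeq0$ and Cauchy–Schwarz. ∎

## B Optimal Noise in the All-Noise Limit: Proof of Theorem 1

Put $h_\theta=p_\theta\|F_\theta^{-1}g_\theta\|_{W_\theta}$. This is bounded by a constant multiple of $\bar p$.

**Finding the prior.** By dominated convergence, $\Gamma\mapsto\int H_\Gamma$ is weakly continuous, so it has a maximizer $\Gamma$. Write $H=H_\Gamma$ and $q^{\rm opt}=H/Z$.

Fix $\theta$. By concavity, the quotient $(H_{(1-t)\Gamma+t\delta_\theta}-H)/t$ increases as $t\downarrow0$. It is integrable, with a nonpositive integral. Monotone convergence shows that $h_\theta=0$ almost everywhere on $\{H=0\}$, and that $\int_{H>0}(h_\theta^2-H^2)/(2H)\le0$. Therefore, with $0/0=0$,

$$\int h_\theta^2/q^{\rm opt}\le Z^2\qquad\text{for all }\theta\in K. \tag{7}$$

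**Expanding the error.** For any noise, set

$$J=F-I,\qquad \varepsilon=\mathbb E[(1-w)1_{g\ne0}],\qquad L_\theta=\operatorname{tr}(WF^{-1}JF^{-1})=\int\frac{h_\theta^2}{p_\theta+\nu q}.$$

Here $L_\theta$ is comparable to $\operatorname{tr}J$, uniformly on $K$. Since $m=-\mathbb E[(1-w)g]$, Cauchy–Schwarz gives $mm^\top\preceq\varepsilon J$. Also $I^{-1}-F^{-1}\succeq F^{-1}JF^{-1}$. For $\nu\ge1$ it follows that

$$C\succeq F-(1+\varepsilon/a)J,\qquad \Delta^U_\theta\ge L_\theta,\qquad \Delta^N_\theta\ge\big(1-O(\varepsilon\|I^{-1}\|^2)\big)L_\theta. \tag{8}$$

As $\Delta^N\le\Delta^U$, we obtain $\Delta_\theta=(1+o(1))L_\theta$ in both settings whenever $J\to0$ and $\varepsilon/a\to0$. With monotone convergence, this gives the limit used in Section 3.1.

**Upper bound.** Take $q=q^{\rm opt}$. By (7), $\nu L_\theta\le Z^2$, so $J\to0$ uniformly on $K$. Next,

$$\varepsilon\le\int_{H>0}\frac{\bar p^2}{\bar p+\nu q^{\rm opt}}\to0 .$$

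Finally, $a$ is positive, continuous in $\theta$ and increasing in $\nu$, so it is bounded below. Thus $\nu\sup_\theta\Delta_\theta\le Z^2+o(1)$.

**Controlling arbitrary competitors.** The right side of (3) is bounded, so it suffices to consider sequences $\nu\to\infty$ along which $\nu\sup_\theta\Delta_\theta(q_\nu,\nu)$ is bounded. We claim that $\Delta_\theta\ge(1-o(1))L_\theta$ for each fixed $\theta$. By (8), only the normalized setting needs an argument. There we must show that $I^{-1}$ is bounded and that $\varepsilon\to0$.

Let $\delta=\inf_{\|z\|=1}\mathbb P(z^\top g\le0)$. If $\delta=0$, compactness and Fatou's lemma would give a unit vector $z$ with $z^\top g\ge0$ almost surely. This contradicts $\mathbb Eg=0$ and $F\succ0$, so $\delta>0$.

Now $c^\top u=w(I^{-1}c)^\top g$ is nonpositive with probability at least $\delta$, and on that event $\|u-c\|\ge\|c\|$. Hence

$$\delta\|c\|^2\le\operatorname{tr}\operatorname{Var}(u)\le\operatorname{tr}\Sigma^N=O(1).$$

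So $c$ and $I^{-1}=\Sigma^N+(1+\nu^{-1})cc^\top$ are bounded.

Both terms of (6) tend to zero. Since $I\preceq F$, the second term gives $\mathbb E[w(1-w)\|g\|^2]\to0$. Consequently $u1_{w\le1/2}\to0$ in $L^2$. Also $w(1-w)\to0$ in probability, because $g\ne0$ almost surely. The first term gives $u-c-F^{-1}g\to0$ in $L^2$. Thus, for every $\eta>0$,

$$\limsup\ \mathbb P(w\le\tfrac12)\ \le\ \sup_\zeta\mathbb P(\|F^{-1}g-\zeta\|\le\eta).$$

Since $g$ has no atoms, the right side tends to zero with $\eta$. So $w\to1$ in probability and $\varepsilon\to0$, which proves the claim.

**Lower bound.** Define

$$H_\nu^2=\int\min(1,\Delta_\theta/L_\theta)\,h_\theta^2\,\Gamma(d\theta).$$

By the claim and dominated convergence, $H_\nu\to H$ in $L^1$. Averaging over $\Gamma$ gives

$$\nu\sup_\theta\Delta_\theta\ge\int\frac{H_\nu^2}{q_\nu+\bar p/\nu}.$$

Any probability densities $f,f'$ satisfy $\int f^2/f'\ge1+\|f-f'\|_{L^1}^2$, by Cauchy–Schwarz. Applying this to the normalizations of $H_\nu$ and $q_\nu+\bar p/\nu$ proves (3).

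The density built from any other maximizer also satisfies the upper bound. By (3), it equals $q^{\rm opt}$. ∎

## C Optimal Noise at a Finite Ratio: Proof of Theorem 2

We regard $\Delta_\theta$ as a function of $\rho=\nu q$, and let $V$ be the minimax value. It is finite, because a positive $q$ makes $C_\theta$ positive definite and continuous on $K$. The term $\operatorname{tr}(WF^{-1})$ enters only as a continuous function of $\theta$, so the proof also covers the last sentence of the theorem.

**Convexity and existence.** By Lemma 1(ii) and completing the square,

$$\operatorname{tr}(WC^{-1})=\sup_{B,\zeta}\Big\{2\operatorname{tr}(WB)-\int s(p,\rho)\|B(g-\zeta)\|_W^2\Big\}. \tag{9}$$

The supremum is attained at $B=C^{-1}$ and $\zeta=m/a$, and is infinite if $C$ is singular. Thus each $\Delta_\theta$ is convex and nonincreasing in $\rho$. By dominated convergence, it is also lower semicontinuous under almost everywhere convergence. The function $\sup_\theta\Delta_\theta$ inherits these properties.

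Komlós's (1967) theorem states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Apply it to a minimizing sequence. The limit has value at most $V$, and mass at most $\nu$ by Fatou's lemma. Adding any missing mass gives a minimizer $\rho^*$.

**Finding the prior.** Consider the continuous functions on $K$ that dominate $\theta\mapsto\Delta_\theta(\rho)$ for some $\rho$ of mass $\nu$. They form a convex set, disjoint from the open convex set $\{f:\max f<V\}$. A separating functional is positive, so after scaling it is a probability $\Gamma$.

Whenever $\Delta_\theta(\rho)$ is finite on $K$, it is continuous, and hence $\int\Delta_\theta(\rho)\,d\Gamma\ge V$. In particular, $\Delta_\theta(\rho^*)=V$ for $\Gamma$-almost every $\theta$.

**Necessity.** Let $G(x)$ be the left side of (4) at $\rho^*$, and let $k_\theta(x)$ be the squared norm appearing in it. Take any $\rho$ of mass $\nu$ supported on a set where $\sup_\theta\|g_\theta\|$ is bounded. Such sets exhaust the space.

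Put $\rho_t=(1-t)\rho^*+t\rho$. For $t\le\frac12$, we have $s(p,\rho_t)\ge\frac12s(p,\rho^*)$ and $|\partial_ts(p,\rho_t)|\le\rho+p$. We may therefore differentiate $\int\Delta_\theta(\rho_t)\,d\Gamma$ at $t=0$, which gives

$$\int G(\rho-\rho^*)\le0 .$$

Set $\lambda=\nu^{-1}\int G\rho^*<\infty$. Since $\rho$ is arbitrary, $G\le\lambda$ almost everywhere, and then $G=\lambda$ where $\rho^*>0$. Finally $\lambda>0$, because no score is almost surely constant.

**Sufficiency and uniqueness.** Let $(\rho^*,\Gamma,\lambda)$ satisfy the stated conditions, and let $\rho$ have mass $\nu$. Evaluate (9) for $\rho$ at the pair $(B,\zeta)$ that is optimal for $\rho^*$, and use the identity

$$s(p,\rho)-s(p,\rho^*)=\frac{p^2(\rho-\rho^*)}{(p+\rho^*)^2}-\frac{p^2(\rho-\rho^*)^2}{(p+\rho)(p+\rho^*)^2}.$$

Integrating against $\Gamma$ gives

$$\sup_\theta\Delta_\theta(\rho)-\sup_\theta\Delta_\theta(\rho^*)\ \ge\ \int(\lambda-G)\rho+\iint\frac{k_\theta\,p_\theta^2(\rho-\rho^*)^2}{(p_\theta+\rho)(p_\theta+\rho^*)^2}\,d\Gamma .$$

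Both terms are nonnegative, so $\rho^*$ is optimal. If $\rho$ is also optimal, both terms vanish. The first then forces $\rho=0=\rho^*$ on $\{G<\lambda\}$, and the second forces $\rho=\rho^*$ on $\{G=\lambda\}$. ∎

## D Optimal Noise for Product Models: Proofs

### Proof of Theorem 3

Below, $c$ denotes positive constants that do not depend on $d$, $t$, $\theta$ or $\alpha$. Put $f_-=\min_tf_t$, so that $\log(f_+/f_-)\le|\Lambda|S$.

**Rényi centres.** For $0<\alpha<1$ and a prior $\Gamma$ on $\Lambda$, let $u=\int f_t^\alpha\,\Gamma(dt)$. Then $f_-\le u^{1/\alpha}\le f_+$, so $\int u^{1/\alpha}$ is jointly continuous in $(\alpha,\Gamma)$. Let $\Gamma_\alpha$ minimize it, with value $\Phi_\alpha$. By strict convexity, the corresponding function $u_\alpha$ is unique. Put $q_\alpha=u_\alpha^{1/\alpha}/\Phi_\alpha$.

Differentiating towards $\delta_t$ gives $\int f_t^\alpha q_\alpha^{1-\alpha}\ge\Phi_\alpha^\alpha$ for every $t$. Hölder's inequality gives $\int u_\alpha q^{1-\alpha}\le\Phi_\alpha^\alpha$ for every density $q$. Hence $q_\alpha$ attains $R_\alpha$, and

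$$u_\alpha=e^{-(1-\alpha)R_\alpha}q_\alpha^\alpha,\qquad \int f_t^\alpha q_\alpha^{1-\alpha}\ge e^{-(1-\alpha)R_\alpha}. \tag{10}$$

**Lower bound.** Use $s(p,\rho)\le p^\alpha\rho^{1-\alpha}$ and $\|g\|^2\le\sum_iS(x_i)^2$, followed by (10) and Hölder's inequality. For every $q$ and $\nu$, this gives

$$\int\mathbb E_\theta[w\|g\|^2]\,\Gamma_\alpha^{\otimes d}(d\theta)\ \le\ d\,\nu^{1-\alpha}e^{-d(1-\alpha)R_\alpha}\Big(\int q_\alpha S^{2/\alpha}\Big)^\alpha .$$

The last factor is finite by (B). Lemma 1(iii) then yields a constant $c_\alpha>0$ such that

$$M_d(\nu)\ \ge\ c_\alpha\,d\,\nu^{\alpha-1}e^{d(1-\alpha)R_\alpha}\qquad(d\ge2,\ \nu>0). \tag{11}$$

Optimizing over $\alpha$ proves the lower bound in part 1.

If $q$ belongs to a list of $N$ densities with average $\bar q$, then $s(p,\nu q)\le s(p,N\nu\bar q)$. The same argument gives a single $\theta$ at which every member of the list obeys the bound in (11), with $N\nu$ in place of $\nu$. This proves part 3.

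**Tilted densities.** For $0\le\sigma\le1$, the density proportional to $f_t^\sigma q_\alpha^{1-\sigma}$ lies between $f_-/c$ and $cf_+$. Also $|\log(f_t/q_\alpha)|\le c(1+S)$. Under all these densities, $g_t$ and $\log(f_t/q_\alpha)$ therefore have uniformly bounded fourth moments. The variance of $g_t$ is at least $c^{-1}\min_\zeta\int f_-(g_t-\zeta)^2$, which is bounded away from zero by compactness.

Let $\tilde f_{t,\alpha}$ be the density with $\sigma=\alpha$, and put

$$e(t,\alpha)=\int\tilde f_{t,\alpha}\log(f_t/q_\alpha).$$

This function is bounded. It is also continuous on $\Lambda\times(0,1)$. Indeed, along any sequence of orders converging to $\alpha$, a subsequence of minimizing priors converges weakly to a minimizer for $\alpha$. By uniqueness of $u_\alpha$, the centres converge almost everywhere, and dominated convergence applies.

**Choosing the order.** Fix a rational $\epsilon\in(0,\frac12)$. For $\theta\in K$, put $y(\alpha)=d^{-1}\sum_ie(\theta_i,\alpha)-r$. Choose $\alpha$ as follows.

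- If $y(\epsilon)\ge0$, take $\alpha=\epsilon$.
- Otherwise, if $y(1-\epsilon)\le0$, take $\alpha=1-\epsilon$.
- Otherwise, $y$ has a zero between these points. Take a nearby rational $\alpha$ with $|y(\alpha)|\le\epsilon$.

By uniform continuity, $\alpha=\alpha_j$ can be taken from a finite set that does not depend on $d$ or $\theta$. In all three cases,

$$\max\{\alpha y(\alpha),\,-(1-\alpha)y(\alpha)\}\le c\epsilon .$$

**Upper bound.** Put $\ell=\log\big(p_\theta/(\nu_dq_\alpha^{\otimes d})\big)$ and $\tilde p=\prod_i\tilde f_{\theta_i,\alpha}$. By Chebyshev's inequality, the event $\Omega=\{|\ell-d\,y(\alpha)|\le\epsilon d\}$ has $\tilde p$-probability tending to one, uniformly in $\theta$. We have

$$\min(p_\theta,\nu_dq_\alpha^{\otimes d})=p_\theta^\alpha(\nu_dq_\alpha^{\otimes d})^{1-\alpha}\,e^{-\max\{\alpha\ell,\,-(1-\alpha)\ell\}}.$$

Combining this with (10) gives

$$s(p_\theta,\nu_dq^{\rm mix})\ \ge\ 2^{-j-1}e^{-d(E(r)+c\epsilon)-o(d)}\,\tilde p\,1_\Omega .$$

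Let $Y=z^\top(g-\zeta)$, where $\|z\|=1$ and $\zeta$ is arbitrary. Independence and the moment bounds give $\tilde{\mathbb E}Y^2\ge1/c$ and $\tilde{\mathbb E}Y^4\le c(\tilde{\mathbb E}Y^2)^2$. By Cauchy–Schwarz, $\tilde{\mathbb E}[Y^21_\Omega]\ge\frac12\tilde{\mathbb E}Y^2$ for large $d$. Lemma 1(ii) now gives, uniformly on $K$,

$$C_\theta\succeq e^{-d(E(r)+c\epsilon)-o(d)}\,\mathrm{Id}.$$

Since $\Sigma^N\preceq C^{-1}$ and $\epsilon$ is arbitrary, part 1 follows.

For part 4, the upper bound comes from $\nu=1$. The lower bound comes from (11) and $(1+\nu)\nu^{\alpha-1}\ge1$. Also $E(0)\ge R_{1/2}/2>0$, because the densities $f_t$ are not all equal.

**The threshold.** The function $\sigma\mapsto\log\int f_t^\sigma q_\alpha^{1-\sigma}$ has a uniformly bounded second derivative on $[0,1]$. Expanding it at $\sigma=1$, and using $D_\alpha\le D_1$, gives

$$R_\alpha\le R_1\le\sup_tD_1(f_t\|q_\alpha)\le R_\alpha+c(1-\alpha).$$

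So $E(r)>0$ when $r<R_1$.

If $r>R_1$, fix $\alpha=\alpha_j$ with $\sup_tD_1(f_t\|q_\alpha)<r$. By (B), for small $\gamma>0$,

$$\log\mathbb E_t(f_t/q_\alpha)^\gamma\le\gamma D_1(f_t\|q_\alpha)+c\gamma^2 .$$

Since $1-w\le\big(2^jp_\theta/(\nu_dq_\alpha^{\otimes d})\big)^\gamma$, a small fixed $\gamma$ shows that $\mathbb E_\theta[1-w]$ is exponentially small, uniformly on $K$. So is $\operatorname{tr}J\le(\mathbb E[1-w]\,\mathbb E\|g\|^4)^{1/2}$. As $F\succeq\mathrm{Id}/c$, the first inequality in (8) completes part 2. ∎

### Proof of Proposition 1

**Unrestricted noise.** Let $r_\alpha=\log\big(1+(2^\alpha-1)^{1/(1-\alpha)}\big)$, and take $q(0)=e^{-r_\alpha}$. The concave function $t\mapsto\int f_t^\alpha q^{1-\alpha}$ equals $e^{-(1-\alpha)r_\alpha}$ at both $t=0$ and $t=\frac12$. Hence $R_\alpha\le r_\alpha$. Similarly, $q(0)=4/5$ gives $R_1\le\log(5/4)$. Evaluating these expressions gives the following bounds.

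| $\alpha$ | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 1 |
|---|---|---|---|---|---|---|
| $R_\alpha\le$ | 0.089 | 0.117 | 0.140 | 0.159 | 0.175 | 0.224 |

Since $R_\alpha$ is nondecreasing in $\alpha$, we have $(1-\alpha)R_\alpha\le0.098$ on each of the six intervals.

**Independent noise.** Let $q=\bigotimes_iq_i$, $\bar q=d^{-1}\sum_iq_i$ and $\theta=(t,\dots,t)$. The inequality of means and concavity give

$$\mathbb E_\theta[w\|g\|^2]\le d\,\tau^{-2}\Big(\int f_t^\alpha\bar q^{1-\alpha}\Big)^d .$$

If $\bar q(0)\ge0.9$, take $t=\alpha=\frac12$; the integral is then below $0.895$. Otherwise take $t=\tau$ and $\alpha=0.03$; the integral is at most $0.9^{0.97}+\tau^{0.03}$, which is below $0.904$ for small $\tau$. Since $0.904<e^{-0.1}$, Lemma 1(iii) concludes the proof. ∎

## E Optimal Noise Proportion for the Gaussian Mean: Proof of Theorem 4

**Coordinates.** Write $\theta=\beta\sqrt d\,e$, with $\|e\|=1$ and $0\le\beta\le\beta_0=\sqrt b$. Put

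$$t=\|x\|/\sqrt d,\qquad z=e^\top x/\|x\|,\qquad x_\parallel=tz,\qquad x_\perp=t\sqrt{1-z^2}.$$

Under $p_\theta$, the pair $(t,z)$ has density $u_d(z)A_\beta(t,z)$, where

$$u_d(z)=c_d(1-z^2)^{(d-3)/2},\qquad A_\beta(t,z)=\frac{c_d'}{t}\,e^{d(\log t-t^2/2+1/2+\beta tz-\beta^2/2)}.$$

By Stirling's formula, $c_d\sim\sqrt{d/(2\pi)}$ and $c_d'\sim\sqrt{d/\pi}$. Suppose the noise is rotation invariant and gives $t$ the density $n$. By homogeneity of $s$, the image of $s(p_\theta,\nu q)\,dx$ is then

$$d\mu=u_d(z)\,s\big(A_\beta(t,z),\nu n(t)\big)\,dt\,dz .$$

The exponential rates of $u_d$ and $u_dA_\beta$ are

$$U(z)=-\tfrac12\log(1-z^2),\qquad \Psi_\beta=\tfrac12(x_\parallel-\beta)^2+\tfrac12(x_\perp^2-1)-\log x_\perp .$$

Set $t_0=\sqrt v$, $k=\sqrt{vb}$ and $z_0=(v-1)/k$. The definition of $v$ gives

$$1-z_0^2=\frac{\omega}{vb},\qquad U'(z_0)=\alpha k,\qquad E:=U(z_0)=\tfrac12\log\frac{vb}\omega .$$

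Write $A(t)=A_{\beta_0}(t,z_0)=c_d't^{-1}e^{d\psi(t)}$. Direct substitution gives $\psi(t_0)=\psi'(t_0)=0$ and $\psi''(t)=-1-t^{-2}$. By Laplace's method, $\int A\to\bar A=\sqrt{2/(v+1)}$.

We will use the beta integral

$$\int_{\mathbb R}e^{-\sigma y}s(Ae^y,B)\,dy=\frac{\pi}{\sin\pi\sigma}A^\sigma B^{1-\sigma}\qquad(0<\sigma<1). \tag{12}$$

Finally, put

$$Q=\frac{u_d(z_0)}{dk},\qquad N_d^*(\nu)=\frac\omega b\,Q\,\frac{\pi}{\sin\pi\alpha}\,\bar A^\alpha\nu^{1-\alpha}.$$

The right side of (5) is asymptotic to $d/N_d^*(\nu)$. By Lemma 1(i), it suffices to prove the lower bound for $\Sigma^N$ and the upper bound for $\Sigma^U$.

**Reduction to radial noise.** Take $\beta=\beta_0$, and let $\Pi$ project onto $e^\perp$, so that $\|\Pi g\|^2=d\,x_\perp^2$. Average $\mathbb E_\theta[w\|\Pi g\|^2]$ over a uniformly distributed $e$. By concavity of $s$, this average can only increase when $q$ is averaged over rotations. Lemma 1(iii) therefore gives

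$$M_d(\nu)\ge\frac{(d-2)^2}{d\,N_d(\nu)},\qquad N_d(\nu)=\sup_n\int x_\perp^2\,d\mu . \tag{13}$$

We show that $N_d(\nu)\le(1+o(1))N_d^*(\nu)$. Fix a small $\delta>0$.

**The region $|t-t_0|\le\delta$.** Convexity of $U$ gives

$$(1-z^2)u_d(z)\le(1-z_0^2)u_d(z_0)\,e^{-(d-1)\alpha k(z-z_0)}.$$

Substitute $y=d\beta_0t(z-z_0)$, and apply (12) with $\sigma_t=(1-1/d)\alpha t_0/t$. The region contributes at most

$$(1-z_0^2)u_d(z_0)\int_{|t-t_0|\le\delta}\frac{t}{d\beta_0}\,\frac{\pi}{\sin\pi\sigma_t}\,A(t)^{\sigma_t}(\nu n(t))^{1-\sigma_t}\,dt .$$

By the weighted inequality of means,

$$A^\sigma(\nu n)^{1-\sigma}\le\bar A^\sigma\nu^{1-\sigma}\big(\sigma A/\bar A+(1-\sigma)n\big).$$

Since $\sigma_t=\alpha+O(\delta)+o(1)$, the contribution is at most $(1+O(\delta)+o(1))N_d^*(\nu)$, uniformly in $n$.

**The region $|t-t_0|>\delta$.** In the coordinates $(x_\parallel,x_\perp)$, the function $\Psi_{\beta_0}$ is strictly convex with compact sublevel sets, and the set $\{z\le z_0\}$ is convex. At $(t_0,z_0)$ we have

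$$\Psi_{\beta_0}=E,\qquad \partial_t\Psi_{\beta_0}=0,\qquad \partial_z\Psi_{\beta_0}=(\alpha-1)k<0 .$$

So this point is the unique minimizer on $\{z\le z_0\}$. For some $\eta>0$, the infimum of $\Psi_{\beta_0}$ on $\{|t-t_0|\ge\delta,\ z\le z_0+\eta\}$ therefore exceeds $E$.

Choose $t_1$ so large that $\mathbb E_\theta[t^21_{t>t_1}]=O(e^{-d(E+1)})$, and split the region into three parts.

- Where $t>t_1$, use $s\le A_{\beta_0}$ and the choice of $t_1$.
- Where $t\le t_1$ and $z\le z_0+\eta$, use $s\le A_{\beta_0}$. Cramér's upper bound for the independent Gaussian and chi-square variables $x_\parallel$ and $d\,x_\perp^2$ has rate function $\Psi_{\beta_0}$, and so gives a rate above $E$.
- Where $t\le t_1$ and $z>z_0+\eta$, use $s\le\nu n$. This gives the rate $U(z_0+\eta)>E$.

Each part is $o(N_d^*(\nu))$, uniformly in $n$. Letting $\delta\to0$ proves the lower bound in (5).

**Upper bound near the boundary.** Take the noise stated in the theorem. By symmetry and Lemma 1(ii), the eigenvalues of $C$ are

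$$\lambda_\perp=\frac d{d-1}\int x_\perp^2\,d\mu\quad(\text{multiplicity }d-1),\qquad \lambda_\parallel=d\,\min_\zeta\int(x_\parallel-\zeta)^2\,d\mu .$$

Since $t_0z_0=(v-1)/\sqrt b<\beta_0$, we can fix $\beta_1\in(t_0z_0,\beta_0)$. For fixed $L$, consider the window

$$t=t_0+\xi/\sqrt d,\qquad z=z_0+y/(dk),\qquad |\xi|,|y|\le L .$$

For large $d$, we have $tz\le\beta_1$ on this window. Hence $A_\beta\ge A_{\beta_0}$ there for all $\beta\in[\beta_1,\beta_0]$.

Let $\phi$ be the density of $\mathcal N(0,\frac v{v+1})$. Uniformly on the window,

$$\frac{u_d(z)}{u_d(z_0)}\to e^{-\alpha y},\qquad \frac{A_{\beta_0}(t,z)}{\sqrt d}\to\bar A\,\phi(\xi)e^y,\qquad \frac{n(t)}{\sqrt d}\to\phi(\xi).$$

Thus, on the window,

$$d\mu\ge(1-o(1))\,Q\,\phi(\xi)\,e^{-\alpha y}s(\bar Ae^y,\nu)\,d\xi\,dy .$$

Also $x_\perp^2\to\omega/b$ and $\sqrt d\,(x_\parallel-t_0z_0)=z_0\xi+o(1)$. By (12),

$$\lambda_\perp\ge(1-\epsilon_L-o(1))N_d^*(\nu),\qquad \lambda_\parallel\ge c_LQ,$$

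where $c_L>0$, and $\epsilon_L\to0$ as $L\to\infty$. Letting $d\to\infty$ and then $L\to\infty$ gives $\operatorname{tr}C^{-1}\le(1+o(1))\,d/N_d^*(\nu)$, uniformly for $\beta\in[\beta_1,\beta_0]$.

**Upper bound in the interior.** For $\beta\le\beta_1$, consider the point

$$(x_\parallel,x_\perp)=\big(t_0z_0\,\beta/\beta_0,\ \sqrt{\omega/b}\big).$$

Compared with the case $\beta=\beta_0$, both $x_\parallel$ and $|x_\parallel-\beta|$ shrink by the factor $\beta/\beta_0\le\beta_1/\beta_0<1$. So at this point, $U$ and $\Psi_\beta$ lie below $E$ by a uniform margin.

By uniform continuity, there are $\eta>0$ and a square of fixed size around the point on which $\max(U,\Psi_\beta)\le E-3\eta$, $t<2t_0$, and $x_\perp$ is bounded away from zero. On that square, $n\ge1/(2t_0d)$. For large $d$, the measure $\mu$ therefore dominates $e^{-d(E-2\eta)}$ times Lebesgue measure on the square. Both eigenvalues of $C$ then exceed $e^{-d(E-\eta)}$, so these parameters contribute a negligible error. This proves (5).

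**Optimizing the ratio.** Let $\nu_d\to\nu_\infty\in[0,\infty]$ along a subsequence. By monotonicity and concavity of $s$, $N_d(\nu)$ is nondecreasing and $N_d(\nu)/\nu$ is nonincreasing. Comparing $\nu_d$ with fixed ratios in (13) gives

$$\liminf\ \frac{N_d^*(1)}{d}\,(1+\nu_d)M_d(\nu_d)\ \ge\ (1+\nu_\infty)\,\nu_\infty^{\alpha-1},$$

where the right side is $+\infty$ if $\nu_\infty$ is $0$ or $\infty$. By (5), every fixed ratio attains its own value of the right side.

The function $(1+\nu)\nu^{\alpha-1}$ has the unique minimizer $(1-\alpha)/\alpha=v\log v/(v-1)$. Every asymptotically optimal sequence of ratios therefore converges to it. ∎
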